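# Improved Gilbert-Varshamov and Plotkin Bounds for Entanglement-Assisted Qubit Stabilizer Codes with at Least as Many Ebits as Information Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $[[n,k,d;c]]$ entanglement-assisted stabilizer code protects $k$ qubits with $n$ channel qubits and $c$ ebits. Lai, Brun and Wilde gave a Gilbert-Varshamov bound and a Plotkin bound for these codes, and they found the best distance for $k=1$, $c=n-1$. We improve all three results. For rates $R=k/n>0$ and $E=c/n$ with $R+E<1$, we show that qubit codes exceed the asymptotic Gilbert-Varshamov distance whenever $E-R>1-\frac12\log_2 3\approx0.2075$, and also whenever $R\le\min\{E,1/6\}$. We then prove that $d\le 4^{k-1}(2n+k+c)/(4^k-1)$. For every $c\ge k$ this bound is attained up to an additive term $3\sqrt{k\min\{n,4^k\}}$. If in addition $k\to\infty$ and $k=o(n)$, the best relative distance is therefore $1/2+E/4$. Finally, we determine the best distance exactly for $k=1$ and every $c\ge1$, and for $k=2$ and all sufficiently large $c$.

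## 1 Introduction

Entanglement-assisted quantum error-correcting (EAQEC) codes let a sender and a receiver spend shared Bell pairs, or ebits, to protect quantum information [2]. Throughout this paper an EAQEC code is a qubit code of stabilizer type. We write $D(n,k,c)$ for the largest minimum distance of such a code with $n$ channel qubits, $k\ge1$ information qubits and $c$ ebits, where $0\le c\le n-k$.

Lai, Brun and Wilde [1] obtained three results on this function. The first is a Gilbert-Varshamov (GV) bound. At rates $R=k/n$ and $E=c/n$ it guarantees the relative distance $\delta_{\rm GV}$ defined by
$$h(\delta_{\rm GV})=1+E-R,\qquad h(\delta)=H(\delta)+\delta\log_23, \tag{1}$$
where $H$ is the binary entropy and $\delta_{\rm GV}\le 3/4$. The second is the Plotkin bound
$$D(n,k,c)\le 3n\theta_k,\qquad \theta_k=\frac{4^{k-1}}{4^k-1}, \tag{2}$$
which does not involve $c$. The third completes the repetition codes of Ref. [3]: $D(n,1,n-1)$ equals $n$ for odd $n$ and $n-1$ for even $n$.

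Algebraic geometry codes improve on the GV bound over large alphabets [4,5]. For qubits, concatenated codes meet it asymptotically [7], and some examples of finite length lie above it [6]. Grassl [8] observed that teleportation followed by a classical code gives large distances with $c=k$. Further ebits can be spent on superdense coding [9]. With classical GV codes these protocols already beat (1) at low rates, but they lose the advantage as $R$ grows. On the line $E=R$ this happens at $R\approx0.15$.

Guo and Li [10] strengthened (2) for codes that are linear over $\mathbb F_4$. For $c=0$, Ashikhmin and Litsyn [11] derived a Plotkin bound by shortening to a mixed binary/quaternary code. The closest recent work is by Baek, Won and Kim [12,13]. For $k=1$ they prove $3d\le2n+c+1$, show that this is attained, and find the least $c$ that allows $d=n-1$. Their bound for general $k$ [13, Theorem 5] limits violations of the Singleton inequality $2(d-1)\le n-k+c$, and it excludes no parameters that obey that inequality.

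Our contributions are as follows.

- We exceed the asymptotic GV bound for qubits when $R>0$, $R+E<1$, and either $\delta_{\rm GV}>1/4$ or $R\le\min\{E,1/6\}$. This is an exponential gain in code size. It holds arbitrarily close to maximal entanglement when $R<0.396$. On the line $E=R$ we obtain it for $R<0.226$ (Theorem 3).

- We replace $3n$ in (2) by $2n+k+c$, which is smaller unless $c=n-k$. For all $c\ge k$ the new bound is sharp up to $3\sqrt{k\min\{n,4^k\}}$ (Theorems 5 and 6).

- We show that the condition $c\ge k$ cannot be relaxed. For $k=o(n)$, passing from $k$ ebits to $k-1$ ebits costs at least $n/18-o(n)$ in distance (Theorem 7).

- For each $k\ge2$ and all $c\ge c_0(k)$, we show that $D(n,k,c)$ equals a classical quantity depending only on $k$ and $2n+c$. For $k=2$ it is $\lfloor(8n+4c+3)/15\rfloor$ (Theorem 8 and Corollary 9).

- We determine $D(n,1,c)$ for all $1\le c\le n-1$, completing the results of Refs. [1,12,13] for one information qubit (Theorem 10).

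The paper is organized as follows. Section 2 fixes notation, and Section 3 describes two constructions that we use repeatedly. Section 4 treats the GV bound, and Section 5 treats the Plotkin bound. Section 6 gives the optimal codes with one information qubit. We close with some open questions.

## 2 Preliminaries

We identify the Pauli operator $X^xZ^z$, taken up to phase, with $(x|z)\in\mathcal P_n=\mathbb F_2^{2n}$, and we write products additively. We call $x$ the $X$-part and $z$ the $Z$-part. The weight $\mathrm{wt}$ counts the qubits on which an operator acts nontrivially. The symplectic product is $(x|z)*(x'|z')=x\cdot z'+z\cdot x'$. The space of $Z$-type operators $\mathcal Z=\{(0|z)\}$ satisfies $\mathcal Z^\perp=\mathcal Z$. Single-qubit Clifford operations permute $X,Y,Z$ and preserve weights and symplectic products. All logarithms are binary.

Put
$$s=n-k-c,\qquad K=k+c=n-s .$$
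An $[[n,k,d;c]]$ code is specified by two subspaces [1,2]: an isotropic subspace $S\subseteq\mathcal P_n$ of dimension $s$, and a subspace $L\subseteq S^\perp$ of dimension $2k$ on which $*$ is nondegenerate. These are the isotropic and logical subgroups of Ref. [1]. The elements of $(L+S)\setminus S$ are the *logical operators*, and $d$ is their least weight.

The quotient $S^\perp/S$ is a symplectic space of dimension $2K$. The weight of a class in it is the least weight of its members. Discarding a generator of $S$ creates no new logical operator, so
$$D(n,k,c)\le D(n,k,c+1)\qquad(c<n-k). \tag{3}$$

An *information set* of a binary linear code $C$ is a set of positions onto which $C$ projects bijectively. Any set onto which $C$ projects surjectively extends to one. Any vector can be made zero on an information set by adding a codeword, and this operation is linear. We call it *clearing* the set. The complement of an information set of $C$ is an information set of $C^\perp$.

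We say that $S$ is *full* on a set $A$ of qubits if it projects onto all Pauli operators on $A$. Suppose $A$ is a maximal such set, possibly empty. Let $S_0$ consist of the elements of $S$ that are trivial on $A$. By maximality, $S_0$ shows at most one nontrivial Pauli operator on each qubit. After single-qubit Clifford operations we therefore have
$$S_0\subseteq\mathcal Z,\qquad \dim S_0=s-2|A|. \tag{4}$$

A binary linear code is *even* if all its weights are even. It is *LCD* (linear with complementary dual) if the dot product is nondegenerate on it. Zero coordinates are allowed.

We also use Hoeffding's inequality [18]. A sum of $r$ independent variables with values in $[0,1]$ falls below its mean by $t$ or more with probability at most $e^{-2t^2/r}$, and the same holds for the upper tail.

## 3 Two Constructions of EAQEC Codes

### 3.1 Teleportation Codes

The first construction is a stabilizer form of the protocols of Refs. [8,9]. We leave the $Z$-parts of the logical operators free, because choosing them at random will give extra distance in Section 4.

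**Lemma 1.** Let $k\le c\le n-k$, $n_1=s+2k$ and $n_2=c-k$, so that $n_1+n_2=n$. Let $f,\zeta:\mathbb F_2^{2k}\to\mathbb F_2^{n_1}$ and $g:\mathbb F_2^{2k}\to\mathcal P_{n_2}$ be linear, with $f$ injective. Put
$$S=\{Z^z\otimes I: z\perp \operatorname{im}f\},\qquad \ell(u)=X^{f(u)}Z^{\zeta(u)}\otimes g(u),\qquad L=\operatorname{im}\ell .$$
If $\zeta$ is uniformly random, then $(S,L)$ is an $[[n,k;c]]$ code with probability greater than $1/3$. Every element of $\ell(u)+S$ has weight at least $\mathrm{wt}f(u)+\mathrm{wt}\,g(u)$.

*Proof.* The space $S$ is isotropic of dimension $n_1-2k=s$, and $L\subseteq S^\perp$. Adding an element of $S$ changes neither $f(u)$ nor $g(u)$, which gives the claim about weights.

Since $f$ is injective, $f(u)\cdot\zeta(u')$ is a uniformly random bilinear form. Hence
$$\ell(u)*\ell(u')=f(u)\cdot\zeta(u')+f(u')\cdot\zeta(u)+g(u)*g(u')$$
is a uniformly random alternating form. By the standard count of such forms, it is nondegenerate with probability
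$$\prod_{i=1}^k(1-2^{1-2i})\ge 1-\sum_{i=1}^k2^{1-2i}>\tfrac13 .\qquad\square$$

### 3.2 Codes with Repetition Blocks

The second construction encodes each qubit of a maximal-entanglement code in a bit-flip repetition code. Blocks of length two are used in this way in Ref. [13]. We allow blocks of arbitrary and unequal lengths.

**Lemma 2.** Let $p_j,q_j\in\mathbb F_2^{2k}$ for $j=1,\dots,K$, and suppose $\sum_j(p_jq_j^T+q_jp_j^T)$ is nonsingular. Let $b_j\ge0$ be integers and $n=K+\sum_jb_j$. Then there is an $[[n,k;K-k]]$ code whose logical classes, indexed by nonzero $u\in\mathbb F_2^{2k}$, have weights
$$\#\{j:(p_j\cdot u,\,q_j\cdot u)\ne(0,0)\}+\sum_{j:\,p_j\cdot u=1}b_j .$$

*Proof.* Let block $j$ have $1+b_j$ qubits. Let $S$ consist of the $Z$-type operators of even weight on every block, so $\dim S=n-K$. On block $j$ define
$$\ell(u)=(X\otimes\cdots\otimes X)^{p_j\cdot u}\,(Z\otimes I\otimes\cdots\otimes I)^{q_j\cdot u}.$$
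These operators lie in $S^\perp$, and the matrix in the hypothesis gives their symplectic products. Modulo $S$, the least weight on block $j$ is $1+b_j$ if $p_j\cdot u=1$. It is $1$ if $p_j\cdot u=0$ and $q_j\cdot u=1$, and it is $0$ otherwise. $\square$

## 4 Codes Beyond the Gilbert-Varshamov Bound

The GV argument counts all errors of low weight, although errors that differ by an element of $S$ need to be counted only once. Degeneracy of this kind is known to improve the hashing bound for very noisy channels [14,15]. Ref. [1] proposes using it to improve the entanglement-assisted hashing region. Here we use it to improve the minimum distance.

**Theorem 3.** Let $R,E>0$ with $R+E<1$, and let $\delta=\delta_{\rm GV}$ be given by (1). Suppose that one of the following holds:

(a) $\delta>1/4$, or equivalently $E-R>1-\frac12\log3$;

(b) $E\ge R$ and $2R<(1-E+R)\bigl(1-H(2\delta/3)\bigr)+(E-R)\bigl(2-h(\delta)\bigr)$.

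Then there is a $\delta'>\delta$ such that $D(n,\lfloor Rn\rfloor,\lfloor En\rfloor)>\delta'n$ for all large $n$. In particular, this conclusion holds whenever $R\le\min\{E,1/6\}$.

*Proof.* Note that $0<\delta<3/4$. Put $k=\lfloor Rn\rfloor$ and $c=\lfloor En\rfloor$. Then $nh(\delta)=n+c-k+O(1)$, and $s$ grows linearly in $n$.

Let $P$ be the product distribution on Pauli operators that gives probability $p_0=1-\delta$ to $I$ and $p_1=\delta/3$ to each of $X,Y,Z$. For $\delta'>\delta$ put $\beta=(\delta'-\delta)\log(p_0/p_1)>0$. Then
$$P(e)\ge2^{-nh(\delta)-\beta n}\qquad\text{whenever }\mathrm{wt}(e)\le\delta'n. \tag{5}$$
We can make $\beta$ as small as we like by taking $\delta'$ close to $\delta$.

*Case (a).* For an isotropic subspace $S$ define
$$\Phi(S)=\sum_{Q\in S^\perp/S}\ \max_{e\in Q}P(e).$$
Put $\lambda=p_0-p_1$ and $\gamma=2\sqrt{p_0p_1}+2p_1$. Since
$$\gamma-\lambda=(3\sqrt{p_1}-\sqrt{p_0})(\sqrt{p_1}+\sqrt{p_0}),$$
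we have $\gamma>\lambda$ exactly when $\delta>1/4$.

Consider first the single generator $\sigma=Z^{\otimes w}$ on $w$ qubits, with $w$ even. An error commutes with $\sigma$ when it has an even number of letters $X$ or $Y$, and this has probability $(1+\lambda^w)/2$. Each class has the form $\{e,e+\sigma\}$, so
$$2\Phi(\langle\sigma\rangle)=1+\lambda^w-\sum_{e*\sigma=0}\min\{P(e),P(e+\sigma)\}.$$
If $e$ has equally many letters $I$ and $Z$, then it commutes with $\sigma$ and $P(e)=P(e+\sigma)$. These errors alone contribute
$$\sum_j\binom w{2j}(2p_1)^{2j}\binom{w-2j}{w/2-j}(p_0p_1)^{w/2-j}
\ \ge\ \frac1{w+1}\sum_j\binom w{2j}(2p_1)^{2j}\bigl(2\sqrt{p_0p_1}\bigr)^{w-2j}
\ \ge\ \frac{\gamma^w}{2(w+1)}$$
to the last sum. Because $\gamma>\lambda>0$, we can fix an even $w$ for which
$$\rho:=2\Phi(\langle\sigma\rangle)<1 .$$

Now place copies of $\sigma$ on $t=\min\{s,\lfloor n/w\rfloor\}$ disjoint blocks of qubits, and let $S_1$ be their span. The function $\Phi$ is multiplicative over blocks, and an unused qubit contributes a factor $1$. Thus $\Phi(S_1)=(\rho/2)^t$. By (5), the number of classes of $S_1^\perp/S_1$ of weight at most $\delta'n$ is at most
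$$(\rho/2)^t\,2^{nh(\delta)+\beta n}.$$

The symplectic space $S_1^\perp/S_1$ has dimension $2(n-t)$. Choose in it an isotropic subspace of dimension $s-t$, and a nondegenerate subspace of dimension $2k$ orthogonal to the first. Apply a uniformly random symplectic transformation to both. Lifting to $S_1^\perp$ gives an $[[n,k;c]]$ code $(S,L)$ with $S\supseteq S_1$.

The symplectic group is transitive on nonzero vectors. A fixed nonzero class therefore lies in $(L+S)/S_1$ with probability at most
$$2^{(s-t+2k)-2(n-t)}=2^{t-(n+c-k)}.$$
So the expected number of nonzero classes of weight at most $\delta'n$ in $(L+S)/S_1$ is $O(\rho^t2^{\beta n})$. Since $t$ grows linearly in $n$, this tends to zero for small $\beta$. Some choice then has $d>\delta'n$.

*Case (b).* We use Lemma 1. For an error $e$, let $\pi(e)$ consist of its $X$-part on the first $n_1$ qubits and its whole restriction to the last $n_2$ qubits. The map $\pi$ takes values in a space $W$ of size $2^{n_1+2n_2}=2^{n+c-k}$. Under $P$ the $n$ coordinates of $\pi(e)$ are independent, with total entropy
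$$H_n=n_1H(2\delta/3)+n_2h(\delta).$$
We have $n_1/n\to1-E+R$ and $n_2/n\to E-R$. So (b) provides an $\varepsilon>0$ such that, for large $n$,
$$2k+H_n+2\varepsilon n\le\log|W|. \tag{6}$$

Let $T$ be the set of $y\in W$ with $P(\pi(e)=y)\ge2^{-H_n-\varepsilon n}$. Then $|T|\le2^{H_n+\varepsilon n}$. The log-probability of $\pi(e)$ is a sum of $n$ independent bounded variables with mean $-H_n$. Hoeffding's inequality gives $P(\pi(e)\notin T)\le2^{-\eta n}$, with $\eta>0$ depending only on $\delta$ and $\varepsilon$. By (5), the set
$$B=\{e:\mathrm{wt}(e)\le\delta'n,\ \pi(e)\notin T\}$$
has size $O(|W|\,2^{(\beta-\eta)n})$. Take $\beta<\eta$.

Choose the linear maps $f,g,\zeta$ independently and uniformly. Each of the following three events has probability $o(1)$.

1. The map $f$ is not injective. This has probability at most $2^{2k-n_1}=2^{-s}$.

2. Some $u\ne0$ has $(f(u),g(u))\in T$. By (6), this has probability at most $4^k|T|/|W|\le2^{-\varepsilon n}$.

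3. The map $f$ is injective, and $e\in\ell(u)+S$ for some $e\in B$ and $u\ne0$. For fixed $e$ and $u$ this requires $(f(u),g(u))=\pi(e)$, which has probability $1/|W|$. Given an injective $f$ and any $g$, it also requires $\zeta(u)$ to lie in a prescribed coset of $(\operatorname{im}f)^\perp$, which has probability $4^{-k}$. The total probability is at most $|B|/|W|$.

By Lemma 1, with probability at least $1/3-o(1)$ we obtain a code and none of these events occurs. A logical operator $e\in\ell(u)+S$ then has $\pi(e)=(f(u),g(u))\notin T$ and $e\notin B$. Hence $\mathrm{wt}(e)>\delta'n$.

Finally, suppose $R\le\min\{E,1/6\}$ and (a) fails. The right side of (b) is a convex combination of $1-H(2\delta/3)\ge1-H(1/6)>0.34$ and $2-h(\delta)\ge\frac12\log3$. It exceeds $1/3$, so (b) holds. $\square$

**Example 1.** On the line $E=R$ we have $\delta_{\rm GV}\approx0.1893$, and condition (b) holds for $R<0.226$. For any $R<0.396$, condition (a) holds for all $E$ in a nonempty interval whose right endpoint is $1-R$.

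Case (a) rests on an inner code with $|S|\,\Phi(S)<1$. One might hope to lower the threshold $1/4$ by choosing a better inner code. This is not possible.

**Proposition 4.** If $0<\delta\le1/4$, then $|S|\,\Phi(S)\ge1$ for every isotropic subspace $S$.

*Proof.* Each class $Q$ satisfies $P(Q)\le(\max_QP)^{1/2}\sum_{e\in Q}\sqrt{P(e)}$. The Cauchy-Schwarz inequality gives $P(S^\perp)^2\le\Phi(S)\,\Psi$, where
$$\Psi=\sum_{\sigma\in S}\sum_{e\in S^\perp}\sqrt{P(e)P(e+\sigma)} .$$
The indicator of $S^\perp$ is $|S|^{-1}\sum_{\tau\in S}(-1)^{e*\tau}$. With $\Omega=\sum_{\tau\in S}\lambda^{\mathrm{wt}(\tau)}$ we obtain
$$P(S^\perp)=\frac{\Omega}{|S|},\qquad \Psi=\frac1{|S|}\sum_{\sigma,\tau\in S}\prod_jF(\sigma_j,\tau_j),$$
where $F(\sigma,\tau)=\sum_{e\in\mathcal P_1}(-1)^{e*\tau}\sqrt{P(e)P(e+\sigma)}$ on a single qubit.

We have $F(I,I)=1$. For nontrivial $\sigma\neq\tau$ we have $F(I,\tau)=\lambda$, $F(\sigma,I)=\gamma\le\lambda$ and $F(\sigma,\tau)=0$. Also, for nontrivial $\sigma$,
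$$0\le F(\sigma,\sigma)=2\sqrt{p_0p_1}-2p_1\le\tfrac13p_0+p_1=\tfrac13\le\lambda^2 .$$
Therefore $\Psi\le\Omega^2/|S|$, and the claim follows. $\square$

## 5 The Plotkin Bound with Limited Entanglement

### 5.1 The Bound and Its Sharpness

We adapt the shortening argument of Ashikhmin and Litsyn. For $c=0$, inequality (7) below follows from their Theorem 6 [11]. We also keep track of the symplectic form, which is needed for the exact results.

**Theorem 5.** Suppose an $[[n,k,d;c]]$ code is given, and $S$ is full on a set of $a\ge0$ qubits. Then there is an even binary LCD code of length $2n+k+c-a$, dimension $2k$, and minimum distance at least $2d$. Consequently,
$$d\le\theta_k(2n+k+c-a). \tag{7}$$

*Proof.* Regard $S$ as a binary code of length $2n$, and extend the $2a$ positions of the given qubits to an information set. Clear this set in every element of $L$. This changes neither $L+S$ nor the symplectic products within $L$.

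Now replace each symbol $(x_j,z_j)$ by $(x_j,z_j,x_j+z_j)$. This linear map doubles weights and turns the symplectic product into the dot product. The image of $L$ is thus an even LCD code of length $3n$, dimension $2k$ and distance at least $2d$. It vanishes on the $s$ cleared positions, and also on the third position of each of the $a$ given qubits. Deleting these positions leaves length $3n-s-a=2n+k+c-a$.

Each position is nonzero in at most half of the codewords. Hence $2d(4^k-1)\le(2n+k+c-a)\,4^k/2$, which is (7). $\square$

**Theorem 6.** If $k\le c\le n-k$, then
$$\theta_k(2n+k+c)-3\sqrt{k\min\{n,4^k\}}\ \le\ D(n,k,c)\ \le\ \theta_k(2n+k+c).$$
In particular, if also $k\to\infty$, $k=o(n)$ and $c/n\to E$, then $D(n,k,c)/n\to\frac12+\frac E4$.

*Proof.* The upper bound is (7) with $a=0$. For the lower bound put $v=4^k-1$ and $\mu=\min\{n,4^k\}$. We apply Lemma 1 with $f(u)=(u,f'(u))$, where $f'$ has $s$ binary coordinates and $g$ has $c-k$ quaternary coordinates.

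Fill as many coordinates of $f'$ as possible with copies of the binary simplex code of length $v$. Fill as many coordinates of $g$ as possible with copies of the quaternary simplex code of length $v/3$. For every $u\ne0$, these copies contribute weight $2\theta_k$ and $3\theta_k$ per coordinate, respectively.

There remain $r_1<v$ binary and $r_2<v/3$ quaternary coordinates, and $r=r_1+r_2\le4\mu/3$. Fill them with independent random linear maps. For $u\neq0$ their weight is a sum of $r$ independent indicators. Since $\theta_k-\frac14=\frac1{4v}$, its mean is
$$\tfrac14(2r_1+3r_2)\ge\theta_k(2r_1+3r_2)-1 .$$
By Hoeffding's inequality and $ve^{-2k}<1$, some choice keeps all $v$ of these weights at least the mean minus $\sqrt{rk}$. The first $2k$ coordinates of $f(u)$ add weight at least $1$. Thus
$$d\ge\theta_k\bigl(2s+3(c-k)\bigr)-\sqrt{rk}=\theta_k(2n+k+c)-6k\theta_k-\sqrt{rk}.$$
Since $\mu\ge2k$, we have $6k\theta_k\le2k\le\sqrt{2k\mu}$. The bound follows from $\sqrt2+\sqrt{4/3}<3$. $\square$

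**Example 2.** Let $c=n/2$, $k\to\infty$ and $k=o(n)$. The bounds (1) and (2) place the best relative distance between $0.354$ and $0.75$. By Theorem 6 it is $0.625$.

### 5.2 Fewer Ebits than Information Qubits

**Theorem 7.** If $c<k$, then
$$D(n,k,c)\le\frac{4n+3(k+c)}{9-8\cdot4^{-k}} .$$
Hence $D(n,k,k)-D(n,k,k-1)\ge n/18-o(n)$ whenever $k=o(n)$.

*Proof.* Let $A$ be a maximal set on which $S$ is full, let $a=|A|$, and arrange (4). Since $\mathcal Z\cap S^\perp=(\mathcal Z+S)^\perp$, we have
$$\dim(\mathcal Z\cap S^\perp)=n-s+\dim(\mathcal Z\cap S).$$
The image of $\mathcal Z\cap S^\perp$ in the $2K$-dimensional space $S^\perp/S$ therefore has dimension $K$. The image of $L$ has dimension $2k>K$, so the two images intersect nontrivially. Thus there is a logical operator of $Z$-type.

Clearing an information set of $S_0$ in this operator gives $d\le n-(s-2a)=K+2a$. Inequality (7) can be written as $8(1-4^{-k})d\le4n+2K-2a$. Adding the two inequalities gives the first claim.

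Put $x=8\cdot4^{-k}$. Theorem 6 gives $D(n,k,k)=4n/(8-x)+o(n)$. The second claim follows because $\frac4{8-x}-\frac4{9-x}\ge\frac1{18}$. $\square$

### 5.3 The Exact Distance for Many Ebits

Let $\Lambda_k(N)$ be the largest minimum distance of an even binary LCD code of length $N$ and dimension $2k$. We now reverse Theorem 5. The proof partitions a multiset of points into lines, a technique that Kurz [16] used to construct additive codes meeting the Griesmer bound.

**Theorem 8.** For every $k\ge2$ there is a $c_0(k)$ such that, for all $c\ge c_0(k)$ and all $n\ge k+c$,
$$D(n,k,c)=\tfrac12\Lambda_k(2n+k+c).$$

*Proof.* Theorem 5 gives the upper bound. For the lower bound, call the $v=4^k-1$ nonzero vectors of $\mathbb F_2^{2k}$ *points*, and call the triples $\{p,q,p+q\}$ of points *lines*. We work with integer-valued functions $M$ on the points, and we identify a line with its indicator. We write $[p]$ for the indicator of a point, $\mathbf 1$ for the constant function, and $|M|=\sum_pM(p)$.

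Let $N=2n+k+c=2s+3K$, and take a generator matrix of a code attaining $\Lambda_k(N)$. Let $M(p)$ count its columns equal to $p$, and let $z_0=N-|M|$ count its zero columns. Let $\omega(u)$ be the weight of the codeword indexed by $u$.

*Step 1: $M$ is nearly constant.* Put $t=\lfloor(N-3k)/v\rfloor$. The direct sum of $k$ copies of the $[3,2,2]$ code is even and LCD. The simplex code of dimension $2k\ge4$ is self-orthogonal, so appending $t$ copies of it preserves both properties. By optimality, $\omega(u)\ge t4^k/2$ for all $u\ne0$.

We have $\sum_u\omega(u)=|M|4^k/2$, and Fourier inversion gives
$$M(p)-t=-2\cdot4^{-k}\sum_{u\ne0}\bigl(\omega(u)-t4^k/2\bigr)(-1)^{p\cdot u}.$$
So each $M(p)$ differs from $t$ by at most $|M|-tv=N-tv-z_0$. Since $N-tv<v+3k$, both $z_0$ and $M-t\mathbf 1$ are bounded in terms of $k$ alone.

*Step 2: removing doubled points.* Put $K'=K-z_0$ and $s'=s+z_0$. Then $K'+s'=n$ and $|M|=3K'+2s'$. Write $s'=s_1v+s_0$ with $0\le s_0<v$. Fix a point $p_*$, and let $b=s_1\mathbf 1+s_0[p_*]$. Then
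$$M-2b=t'\mathbf 1+M',\qquad t'=t-2s_1,$$
where $M'$ is bounded in terms of $k$. From $t'v+|M'|=3K'$ we see that $t'\to\infty$ as $c\to\infty$, uniformly in $n$. The same equation shows that $3$ divides $|M'|$, since $3$ divides $v$. The code is even and the points sum to zero, so $\sum_pM'(p)\,p=0$.

*Step 3: $M'$ is an integer combination of lines.* Compute modulo such combinations. In a three-dimensional subspace containing $p$, the three lines through $p$ sum to the indicator of its seven points plus $2[p]$. Any two points lie in such a subspace, so all the functions $2[p]$ have the same class $\tau$. Doubling a line gives $3\tau\equiv0$.

For $p\ne q$ we have $[p]+[q]\equiv[p+q]-\tau$. Applying this repeatedly and using $\sum_pM'(p)\,p=0$, we get $M'\equiv j\tau$ for some integer $j$. Every line has three points, so $2j\equiv|M'|\equiv0\pmod3$. Therefore $M'\equiv0$.

*Step 4: the code.* Only finitely many $M'$ occur, so we may take their line coefficients to be bounded in terms of $k$. The sum of all lines is a multiple of $\mathbf 1$. The function $\mathbf 1$ is itself a sum of lines, namely the one-dimensional subspaces of $\mathbb F_4^k$ with zero removed. So for large $t'$ we can write $M-2b$ as a sum of lines $\{p_j,q_j,p_j+q_j\}$, $j=1,\dots,K'$, in which every line occurs at least three times.

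We can then assign to each point $p$ its own index $j$ whose line contains $p$. Label that line so that $p_j=p$, and put $b_j=b(p)$. Put $b_j=0$ for all other indices.

Since $M-2b\equiv M\pmod2$, the matrix $\sum_j(p_jq_j^T+q_jp_j^T)$ equals the Gram matrix $\sum_pM(p)pp^T$, which is nonsingular. Lemma 2 gives an $[[n,k;c-z_0]]$ code in which the class of $u$ has weight $\omega(u)/2$. The theorem follows from (3). $\square$

**Remark.** In this range two ebits are worth exactly one channel qubit. That is, $D(n,k,c+2)=D(n+1,k,c)$ for $c_0(k)\le c\le n-k-2$.

**Corollary 9.** For all $c$ we have $D(n,2,c)\le\lfloor(8n+4c+3)/15\rfloor$. Equality holds when $c\ge c_0(2)$.

*Proof.* By Theorems 5 and 8 it suffices to show that $\Lambda_2(N)=2\lfloor(4N-5)/15\rfloor$ for $N\ge5$.

By Ref. [17, Section 6.2], the largest distance of a binary LCD $[N,4]$ code is $\lfloor8N/15\rfloor-\epsilon$. Here $\epsilon=0$ for $N\equiv5,9,13\pmod{15}$, $\epsilon=2$ for $N\equiv0\pmod{15}$, and $\epsilon=1$ otherwise. Rounding down to an even integer gives the upper bound.

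For the lower bound we may append simplex codes and zero columns. So it suffices to exhibit even LCD codes with parameters $[5,4,2]$, $[9,4,4]$, $[13,4,6]$ and $[17,4,8]$. The first is the even-weight code. For the others, take disjoint lines $l\ni p$ and $l'\ni p'$, and use the column multiplicities
$$\mathbf 1-l-l',\qquad \mathbf 1-l+(l'-2[p']),\qquad \mathbf 1+(l-2[p])+(l'-2[p']).$$
The term $\mathbf 1$ contributes $8$ to the weight of each nonzero codeword. Each of $l$, $l'$, $l-2[p]$ and $l'-2[p']$ contributes $0$ or $2$. This gives even codes with the stated distances. In each case the Gram matrix is that of $l+l'$, which is nonsingular. $\square$

**Example 3.** Ref. [12] found a $[[12,2,9;9]]$ code by computer search. Corollary 9 shows that no code with the same $n$, $k$ and $d$ uses fewer ebits.

## 6 Optimal Codes with One Information Qubit

The case $c=n-1$ of the next theorem is the result of Refs. [1,3] on repetition codes. For even $c$ the upper bound is that of Ref. [13], which also settles the distance $n-1$. For $c=1$ the codes come from Refs. [2,8], and our contribution is their optimality.

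**Theorem 10.** For $2\le c\le n-1$,
$$D(n,1,c)=\left\lfloor\frac{2n+2\lfloor c/2\rfloor+1}{3}\right\rfloor .$$
For $n\ge2$ we have $D(n,1,1)=\lfloor2n/3\rfloor$, with the single exception $D(4,1,1)=3$.

*Proof.* Let $m_1,m_2,m_3$ be the multiplicities of the three nonzero columns in the binary code of Theorem 5. They have equal parity because the code is even, and they are odd because it is LCD. The three nonzero weights sum to $2(m_1+m_2+m_3)$. So $m_1+m_2+m_3$ is an odd number between $3d$ and $2n+c+1$. This gives
$$3d\le2n+2\lfloor c/2\rfloor+1. \tag{8}$$

Let $c\ge2$ be even. Apply Lemma 2 with $K=c+1$ and with every pair $p_j,q_j$ a basis of $\mathbb F_2^2$. The matrix in that lemma is nonsingular because $K$ is odd. Let $p_1,p_2,p_3$ be distinct, split $s=b_1+b_2+b_3$ as evenly as possible, and set all other $b_j$ to zero. The three logical classes have weights $n-b_1$, $n-b_2$ and $n-b_3$. Thus
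$$d=n-\lceil s/3\rceil=\lfloor(2n+c+1)/3\rfloor .$$
For odd $c\ge3$, use the code with $c-1$ ebits and (3).

Now let $c=1$. Lemma 1 with a binary $[n,2,\lfloor2n/3\rfloor]$ code gives $D(n,1,1)\ge\lfloor2n/3\rfloor$. For $n=4$, the choice $S=\langle XXXX,ZZZZ\rangle$, $L=\langle IXYZ,IYZX\rangle$ has distance $3$, which meets (8). By (8), it remains to exclude
$$n=3m+1,\qquad d=2m+1,\qquad m\ge2 .$$

Suppose such a code exists, and note that $d\ge5$. Let $A$ be a maximal set on which $S$ is full, let $a=|A|$, and arrange (4). Inequality (7) reads $3d\le2n+2-a$, so $a\le1$.

We first arrange that $\dim(S\cap\mathcal Z)=n-2-a$. For $a=0$ this is (4). Suppose $A=\{1\}$. On the qubits $2,\dots,n$, the $X$-parts of elements of $L+S$ are orthogonal to the $Z$-parts of $S_0$, so they lie in a space of dimension $3$. Since $\dim(L+S)=n$ and $\dim S_0=n-4$, there is a $y\in(L+S)\setminus S_0$ whose $X$-part vanishes on these qubits.

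Clearing an information set of $S_0$ reduces $y$ to weight at most $4$, so $y\in S$. As $y\notin S_0$, it is nontrivial on qubit $1$, and a Clifford operation on that qubit makes it $Z$ there. Then $S\cap\mathcal Z$ contains $S_0$ and $y$. It is not all of $S$, so it has dimension $n-3$.

In both cases we can write $S\cap\mathcal Z=\{Z^z:z\in C^\perp\}$ for a binary code $C$ of dimension $2+a$. The $X$-parts of elements of $L+S$ lie in $C$. A $Z$-type element of $L+S$ can be reduced to weight at most $3$, so it lies in $S$. Counting dimensions, the $X$-part maps $L+S$ onto $C$, and it maps $S$ onto a subcode $C_0$ of dimension $a$.

If $a=1$, write $C_0=\{0,\xi\}$. Then $\xi_1=1$ because $S$ is full on qubit $1$. Also $\xi$ is orthogonal to the $Z$-part of $y$, whose first entry is $1$. Hence $\mathrm{wt}(\xi)\ge2$.

For $x\in C\setminus C_0$, let $C_x$ be the subcode of words whose support is disjoint from that of $x$, and put $r(x)=\dim C_x\le 1+a$. The code $C$ has an information set with only $r(x)$ positions outside the support of $x$. Take a logical operator with $X$-part $x$, and clear its $Z$-part on the complement of this set. We obtain
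$$d\le\mathrm{wt}(x)+r(x). \tag{9}$$
In particular, every nonzero word of $C$ has weight at least $2$.

Suppose two words $x,x'\in C\setminus C_0$ have disjoint supports. Choose such a pair with the least total weight $w\le n$.

- If $r(x)=2$, then $C_x$ has at least two words outside $C_0$. One of them does not fill the complement of the support of $x$, so $w\le n-1$. The same holds if $r(x')=2$.
- If $r(x)=r(x')=2$, then $C_x$ and $C_{x'}$ share a nonzero word, so $w\le n-2$.

In every case (9) gives $2d\le w+r(x)+r(x')\le n+2$, which contradicts $m\ge2$. Therefore $C_x\subseteq C_0$ for all $x\in C\setminus C_0$.

If $a=0$, then $r(x)=0$ for all three nonzero words. Summing (9) over them gives $3d\le2n$. If $a=1$, at most one of $x$ and $x+\xi$ is disjoint from $\xi$, so $r(x)+r(x+\xi)\le1$. Summing (9) over the six words outside $C_0$ gives
$$6d\le\bigl(4n-\mathrm{wt}(\xi)\bigr)+3\le4n+1 .$$
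Both conclusions contradict $3d=2n+1$. $\square$

## 7 Discussion

We showed that qubit EAQEC codes exceed the asymptotic GV bound under either condition of Theorem 3. We also found a Plotkin bound that is asymptotically sharp for $c\ge k$ and $k=o(n)$. It has a simple reading: each ancilla qubit is worth one binary symbol of a classical code, and each ebit is worth one quaternary symbol. Theorem 7 shows that this reading fails as soon as $c<k$.

The gain $\delta'-\delta$ in Theorem 3 is positive, but the proof may give only a very small value, and we have not optimized it. The theorem says nothing about $E<R$, about maximal entanglement, or about the part of the strip $0\le E-R\le1-\frac12\log3$ where condition (b) fails. Proposition 4 shows that changing the inner code in case (a) will not reach $\delta_{\rm GV}\le1/4$.

It would be useful to know the least value of $c_0(k)$ in Theorem 8. Our upper bounds rely on the stabilizer structure, and we do not know whether codes outside that formalism can exceed the relative distance $1/2+E/4$ as $k\to\infty$ with $k=o(n)$.
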